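# SHARP POLYNOMIAL-TIME RATES FOR A CLASS OF INVERSE OPTIMAL CONTROL PROBLEMS WITH THE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

We study the recovery of $n$ weights in the objective of a box-constrained Poisson control problem, in dimension $d\le3$, from a state measured with error $\delta$. A global solution of the bilevel least-squares problem has a residual of at most $\delta$. Under smoothness assumptions on the domain and the convex integrands, we show that two convex problems suffice to reach the residual $C\delta^{(1+\kappa)/(2+\kappa)}$, with $C$ independent of $n$. The exponent $\kappa\ge0$ measures strict complementarity, and $\kappa=0$ is always allowed. For quadratic tracking functionals with $L^2$-bounded targets on a cube and rational $\kappa$, we then determine the best exponent attainable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. It is $(1+\kappa)/(2+\kappa)$ if $d\ge2$ and $\kappa\le1$, or if $d=1$ and $\kappa<2/3$. Otherwise it is one.

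**KEYWORDS:** inverse optimal control problem, bilevel optimization, strict complementarity, convergence rate, hardness of approximation

**MSC:** 49N45, 49M41, 90C26, 68Q17

## 1 INTRODUCTION

Inverse optimal control asks which objective explains an observed optimal state. For partial differential equations, a model problem was introduced by Harder, Wachsmuth, 2018, who proved C-stationarity of its local minimizers. Optimality conditions for related problems are given in Harder, Wachsmuth, 2021 and Yu, Wang, 2026, and Mefo Kue, Mehlitz, Raasch, 2026 compute stationary points of a relaxation. A stationary point need not explain the data, however. Global methods were developed by Dempe et al., 2019 and Friedemann, Harder, Wachsmuth, 2023. They subdivide the parameter set and are therefore suited to few parameters.

We work with the model of Harder and Wachsmuth. For weights $\alpha$ in the simplex $K:=\{\alpha\in\mathbb R^n\mid\alpha\ge0,\ \sum_{i=1}^n\alpha_i=1\}$, let $(y_\alpha,u_\alpha)$ solve

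$$
\begin{aligned}\min_{y,u}\quad&\sum_{i=1}^n\alpha_i\int_\Omega\phi_i(x,y,u)\,dx+\frac{\alpha_0}2\|u\|_{L^2(\Omega)}^2\\ \text{s.t.}\quad&-\Delta y=u,\quad y\in H_0^1(\Omega),\quad u_a\le u\le u_b.\end{aligned}\tag{P($\alpha$)}
$$

The integrands are convex and $\alpha_0>0$ is fixed, see Assumption 2.1. For a measurement $y_d\in L^2(\Omega)$, the inverse problem is

$$
\min_{\alpha\in K}\ R(\alpha):=\|y_\alpha-y_d\|_{L^2(\Omega)}.\tag{IOP}
$$

Suppose that the data are explained up to an error $\delta\in(0,1]$, that is,

$$
R(\alpha^*)\le\delta\quad\text{for some unknown }\alpha^*\in K.\tag{1.1}
$$

Our question is how small a residual can be reached with an effort polynomial in $n$ and $1/\delta$.

The answer depends on the set where the control constraint is almost biactive. Let $\lambda_\alpha$ be the multiplier of this constraint, and put

$$
\sigma(u):=\min(u-u_a,u_b-u),\qquad m_\alpha(t):=\operatorname{meas}\{\sigma(u_\alpha)+|\lambda_\alpha|\le t\}.
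$$

We use the condition

$$
m_{\alpha^*}(t)\le\Lambda t^\kappa\qquad\forall t>0.\tag{1.2}
$$

It is void for $\kappa=0$ and $\Lambda=\operatorname{meas}\Omega$. The value $\kappa=1$ corresponds to a control that meets its bounds transversally.

Under Assumption 2.1, we reach the residual $C\delta^{(1+\kappa)/(2+\kappa)}$ by solving one linear-quadratic control problem, $2n+1$ Poisson equations and one convex problem on $K$ (Theorem 3.2). The constant does not depend on $n$, and the weights need not be identifiable.

For quadratic tracking functionals with $L^2$-bounded targets on a cube and rational $\kappa$, we answer the question completely. If $\mathrm P\ne\mathrm{NP}$, the best exponent of $\delta$ attainable in polynomial time is

$$
\theta^*(d,\kappa):=\begin{cases}\dfrac{1+\kappa}{2+\kappa}&\text{if }d\in\{2,3\},\ \kappa\le1,\ \text{ or }\ d=1,\ \kappa<\frac23,\\[2mm]1&\text{otherwise,}\end{cases}\tag{1.3}
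$$

see Theorem 4.4. So the barrier is $\delta^{1/2}$ without strict complementarity, and $\delta^{2/3}$ for $\kappa=1$ in two and three dimensions. Under a standard stronger complexity assumption, the same barrier applies to the weights themselves, even if they are determined by the state with Lipschitz stability (Corollary 4.5).

The closest earlier results concern finite-dimensional inverse optimization. Minimizing a residual of the optimality system goes back at least to Keshavarz, Wang, Boyd, 2011. Mohajerin Esfahani et al., 2018 bound the squared prediction error of a strongly convex problem by a convex suboptimality loss. This gives a square-root rate when the decision itself is observed. Aswani, Shen, Siddiq, 2018 prove that the least-squares formulation is NP-hard, using parameters that enter nonlinearly, and they note inapproximability for discrete parameter sets. Here the weights enter linearly, the PDE is fixed, and only the state is observed. Elsewhere, a gap between efficient and unrestricted estimation was proved for sparse regression by Zhang, Wainwright, Jordan, 2014, and polynomial-time estimators for elliptic coefficient problems are constructed by Wang, 2026.

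Several ingredients are borrowed. Lemma 3.1 is a version of the estimate for constrained Tikhonov regularization by Neubauer, 1988. Measure conditions like (1.2) are familiar from bang-bang and sparse control, see Wachsmuth, Wachsmuth, 2011. The exponent $(1+\kappa)/(2+\kappa)$ arises as in the analysis of plug-in classifiers by Audibert, Tsybakov, 2007. It is also known that equations with absolute values or positive parts encode NP-hard problems, see Fickus et al., 2014 and Manurangsi, Reichman, 2018. Our contributions are the convex error estimator and an embedding of such equations into (IOP) that loses nothing in the exponent.

Section 2 derives the error estimator for the lower-level problem. Section 3 uses it to solve the upper-level problem approximately. In Section 4 we prove the lower bound.

## 2 LOWER-LEVEL PROBLEM

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Further, $r^\pm:=\max(\pm r,0)$.

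**Assumption 2.1.**

1. The bounded domain $\Omega\subset\mathbb R^d$, $d\le3$, is convex or of class $C^{1,1}$, and $\alpha_0>0$.
2. The bounds $u_a,u_b\in L^\infty(\Omega)$ satisfy $u_b-u_a>2t_0$ a.e. for some $t_0\in(0,1]$.
3. Each $\phi_i$ is a Carathéodory function that is convex and $C^2$ in $(y,u)$, with $\phi_i(\cdot,0,0)\in L^1(\Omega)$ and $\|D_y\phi_i(\cdot,0,0)\|\le M$.
4. Each $D_u\phi_i$ extends to a $C^3$ function on $\mathbb R^d\times\mathbb R^2$, and $D_u\phi_i(x,0,0)=0$ for $x\in\partial\Omega$.
5. For each $s>0$ there is $M_s$ which bounds $D_{yy}\phi_i$, $D_u\phi_i$ and the derivatives of $D_u\phi_i$ up to order three on $\Omega\times[-s,s]^2$, for all $i$.

Item 4 is void if the integrands do not depend on $u$. Remark 4.6 shows that some control of the regularity of $D_u\phi_i$ in $x$ is necessary. Constants $C,c>0$ depend only on the quantities in Assumption 2.1 and, where (1.2) is used, on $\kappa$ and $\Lambda$. They never depend on $n$, $\alpha$, $\delta$ or $t$.

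### 2.1 REGULARITY OF THE UNPROJECTED CONTROL

Let $V:=H^2(\Omega)\cap H_0^1(\Omega)$. The self-adjoint operator $G:=(-\Delta)^{-1}$ is an isomorphism from $L^2(\Omega)$ onto $V$, see Grisvard, 1985. Since $d\le3$, the space $H^2(\Omega)$ embeds into $C(\bar\Omega)\cap W^{1,4}(\Omega)$ and is an algebra. By duality,

$$
\|Gv\|\le C\|v\|_1,\qquad\|G(av)\|\le C\|a\|_{H^2(\Omega)}\|Gv\|\tag{2.1}
$$

for $v\in L^2(\Omega)$ and $a\in H^2(\Omega)$. For the second estimate, use $(G(av),\psi)=(Gv,-\Delta(aG\psi))$.

Let $U_{\rm ad}$ be the set of admissible controls, $\Pi$ the pointwise projection onto $[u_a,u_b]$, and $\phi_\alpha:=\sum_{i=1}^n\alpha_i\phi_i$. The reduced objective $F_\alpha$ is continuous and strongly convex on $U_{\rm ad}$, with gradient

$$
F_\alpha'(u)=\alpha_0u+D_u\phi_\alpha(\cdot,Gu,u)+GD_y\phi_\alpha(\cdot,Gu,u).
$$

We have $\|D_y\phi_\alpha(\cdot,Gu,u)\|+\|F_\alpha'(u)\|_\infty\le C$ on $U_{\rm ad}$. The unique minimizer $u_\alpha$ is characterized by the conditions that $\lambda_\alpha:=-F_\alpha'(u_\alpha)$ is positive only where $u_\alpha=u_b$ and negative only where $u_\alpha=u_a$.

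**Lemma 2.2.** There is $q_\alpha\in V$ with

$$
u_\alpha=\Pi q_\alpha,\qquad\alpha_0|q_\alpha-u_\alpha|\le|\lambda_\alpha|\le C|q_\alpha-u_\alpha|.
$$

The functions $q_\alpha$, $H^\sharp:=\alpha_0+D_{uu}\phi_\alpha(\cdot,y_\alpha,q_\alpha)$, $1/H^\sharp$ and $B^\sharp:=D_{uy}\phi_\alpha(\cdot,y_\alpha,q_\alpha)$ are bounded by $C$ in $H^2(\Omega)$.

*Proof.* The function $g(x,y,u):=\alpha_0u+D_u\phi_\alpha(x,y,u)$ satisfies $D_ug\ge\alpha_0$. Hence $g(x,y,q)+p=0$ has a unique root $q=\Theta(x,y,p)$. By the implicit function theorem, $\Theta$ is $C^3$, with uniform bounds on bounded sets.

Put $p_\alpha:=GD_y\phi_\alpha(\cdot,y_\alpha,u_\alpha)$ and $q_\alpha:=\Theta(\cdot,y_\alpha,p_\alpha)$. The functions $y_\alpha,p_\alpha$ are bounded in $V$. The chain rule and the embedding into $L^\infty\cap W^{1,4}$ give all the $H^2$-bounds. Since $\Theta(x,0,0)=0$ on $\partial\Omega$, we have $q_\alpha\in V$. Finally, $\lambda_\alpha=g(\cdot,y_\alpha,q_\alpha)-g(\cdot,y_\alpha,u_\alpha)$. This gives the two inequalities, and the sign conditions on $\lambda_\alpha$ give $u_\alpha=\Pi q_\alpha$. ∎

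### 2.2 A CONVEX ERROR ESTIMATOR

Fix any $\tilde u\in U_{\rm ad}$ and $t\in(0,t_0]$. We partition $\Omega$ into

$$
A_a:=\{\tilde u\le u_a+t\},\qquad A_b:=\{\tilde u\ge u_b-t\},\qquad I:=\{\sigma(\tilde u)>t\},
$$

and set $A:=A_a\cup A_b$. The function $r_\alpha:=-F_\alpha'(\tilde u)$ is affine in $\alpha$. Therefore

$$
\Phi(\alpha):=\|G(\chi_Ir_\alpha)\|+\int_I\frac{r_\alpha^2}{t+|r_\alpha|}\,dx+\int_{A_a}r_\alpha^+\,dx+\int_{A_b}r_\alpha^-\,dx+\int_A\sigma(\tilde u)\,dx\tag{2.2}
$$

is convex on $K$. Here we use that $r\mapsto r^2/(t+|r|)$ is convex. This function is also Lipschitz with constant one.

For fixed $\alpha$, abbreviate $r:=r_\alpha$, $\lambda:=\lambda_\alpha$ and $e:=u_\alpha-\tilde u$. Then $\lambda e\ge0$ a.e. Let $H$, $B$, $Y$ be the pointwise averages of $\alpha_0+D_{uu}\phi_\alpha$, $D_{uy}\phi_\alpha$, $D_{yy}\phi_\alpha$ over the segment from $(G\tilde u,\tilde u)$ to $(y_\alpha,u_\alpha)$. These functions are bounded by $C$, we have $H\ge\alpha_0$, and

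$$
r-\lambda=He+Te,\qquad Tv:=B\,Gv+G(Bv)+G(Y\,Gv).\tag{2.3}
$$

The operator $T$ is compact and self-adjoint on $L^2(\Omega)$. Convexity of $\phi_\alpha$ yields

$$
(v,Hv+Tv)\ge\alpha_0\|v\|^2\qquad\forall v\in L^2(\Omega).\tag{2.4}
$$

By Lemma 2.2 and the local Lipschitz continuity of $D_{uu}\phi_\alpha$ and $D_{uy}\phi_\alpha$,

$$
|H-H^\sharp|+|B-B^\sharp|\le C\,(|Ge|+|e|+|\lambda|)\quad\text{a.e.}\tag{2.5}
$$

Strong convexity alone bounds the error by $C\sqrt{\Phi(\alpha)}$. For the state, a duality argument removes the square root.

**Theorem 2.3.** For all $\alpha\in K$ we have $\|y_\alpha-G\tilde u\|\le C\,\Phi(\alpha)$. The constant is independent of $\tilde u$ and $t$.

*Proof.* Write $\Phi=\Phi(\alpha)$. Since $t+|r|\le C$, we have $\|\chi_Ir\|^2\le C\Phi$. On $A_a$ we have $e^-\le\sigma(\tilde u)$, and thus $re\le C(r^++\sigma(\tilde u))$. The analogous bound holds on $A_b$. Testing (2.3) with $e$ gives

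$$
\alpha_0\|e\|^2\le(r,e)\le\|\chi_Ir\|\,\|e\|+C\Phi.
$$

Using (2.3) once more, we obtain

$$
\|\chi_Ir\|^2+\|e\|^2+\|\chi_I\lambda\|^2\le C\Phi.\tag{2.6}
$$

Let $\Pi_0$ be the pointwise projection onto $[u_a-\tilde u,u_b-\tilde u]$, and set $e_0:=\Pi_0(r/H)$. The sign conditions on $\lambda$ and (2.3) show that $e=\Pi_0(e+\lambda/H)=\Pi_0((r-Te)/H)$. As $\Pi_0$ is nondecreasing and nonexpansive, there is a measurable $s:\Omega\to[0,1]$ with

$$
e+\frac sH\,Te=e_0.\tag{2.7}
$$

On $A_a$ we have $|e_0|\le\sigma(\tilde u)+r^+/\alpha_0$, and similarly on $A_b$. On $I$ we have $e_0=r/H$ unless $|r|>\alpha_0t$. In the latter case, $|e_0-r/H|\le|r|/\alpha_0\le Cr^2/(t+|r|)$. Consequently,

$$
\|e_0-\chi_Ir/H\|_1\le C\Phi.\tag{2.8}
$$

Given $\psi$ with $\|\psi\|\le1$, consider the adjoint system

$$
\omega+T\nu=G\psi,\qquad\nu=s\,\omega/H.\tag{2.9}
$$

Any solution satisfies $\nu\omega\ge H\nu^2$. Testing with $\nu$ and using (2.4) gives $\alpha_0\|\nu\|\le\|G\psi\|$. In particular, the homogeneous system has only the zero solution. By the Fredholm alternative, (2.9) is solvable, and $\|\nu\|\le C$.

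We can write $\omega=\omega_1-B\omega_2$, where $\omega_1:=G(\psi-B\nu-YG\nu)$ and $\omega_2:=G\nu$ are bounded in $V$. Thus $\|\omega\|_\infty\le C$. By Lemma 2.2 and (2.5), the function $\omega^\sharp:=(\omega_1-B^\sharp\omega_2)/H^\sharp$ is bounded in $V$ and satisfies

$$
|\omega/H-\omega^\sharp|\le C\,(|Ge|+|e|+|\lambda|).
$$

Now (2.6)–(2.9) give

$$
\begin{aligned}(Ge,\psi)=(e,\omega+T\nu)=(e_0,\omega)&\le C\Phi+(\chi_Ir,\omega^\sharp)+C\|\chi_Ir\|\,(\|e\|+\|\chi_I\lambda\|)\\&\le C\Phi+\|G(\chi_Ir)\|\,\|\Delta\omega^\sharp\|\le C\Phi.\end{aligned}
$$

Taking the supremum over $\psi$ completes the proof. ∎

With $z:=H\nu-\omega$, system (2.9) gives $(H+T)\nu=G\psi+z$ and $\nu z\le0$. It is a secant version of the C-stationarity system in Harder, Wachsmuth, 2018, Definition 3.3.

## 3 UPPER-LEVEL PROBLEM

### 3.1 RECONSTRUCTION BY TWO CONVEX PROBLEMS

Given $\delta\in(0,1]$ and $t\in(0,t_0]$, we proceed as follows.

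1. Compute $\tilde u\in U_{\rm ad}$ that minimizes $\|Gu-y_d\|^2+\delta\|u\|^2$ over $U_{\rm ad}$ up to an error $\delta^2$ in the objective.
2. Compute $\hat\alpha\in K$ that minimizes the function $\Phi$ from (2.2) over $K$ up to an error $\delta$.

The first step does not involve the integrands. Neither step requires a solution of (P($\alpha$)).

**Lemma 3.1.** Assume (1.1), and let $e:=u_{\alpha^*}-\tilde u$ and $\lambda:=\lambda_{\alpha^*}$. Then

$$
\|Ge\|+\|e\|^2+\|\lambda e\|_1\le C\delta.
$$

*Proof.* Write $u:=u_{\alpha^*}$, $q:=q_{\alpha^*}$ and $X:=\|G\tilde u-y_d\|$. Then $\|Ge\|\le X+\delta$. Lemma 2.2 gives $(q-u)e\ge c|\lambda e|$ and $|(q,e)|\le\|\Delta q\|\|Ge\|$. Therefore

$$
\|\tilde u\|^2-\|u\|^2=\|e\|^2+2(q-u,e)-2(q,e)\ge\|e\|^2+c\|\lambda e\|_1-C(X+\delta).
$$

Comparing $\tilde u$ with $u$ in the first step yields

$$
X^2+\delta\,(\|e\|^2+c\|\lambda e\|_1)\le2\delta^2+C\delta(X+\delta).
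$$

This implies $X\le C\delta$, and then the claim. ∎

**Theorem 3.2.** Let Assumption 2.1 and (1.1) hold. Then

$$
R(\hat\alpha)\le C\Big(\frac\delta t+t\,m_{\alpha^*}(2t)\Big).\tag{3.1}
$$

If (1.2) holds and $t$ is within a factor two of $t_0\delta^{1/(2+\kappa)}$, then $R(\hat\alpha)\le C\delta^{(1+\kappa)/(2+\kappa)}$.

*Proof.* Let $E$ be the expression in parentheses in (3.1), so $E\ge\delta$. Theorem 2.3 and Lemma 3.1 give $R(\hat\alpha)\le C(\Phi(\alpha^*)+\delta)$. It remains to show $\Phi(\alpha^*)\le CE$. We use the notation of Section 2.2 with $\alpha=\alpha^*$, and put

$$
\Gamma:=(e^2+|\lambda e|)/t,\qquad Z:=\{\sigma(u_{\alpha^*})+|\lambda|\le2t\}.
$$

By Lemma 3.1, $\|\Gamma\|_1\le C\delta/t$. We claim that

$$
\chi_A\,(|e|+\sigma(\tilde u))\le2t\chi_Z+2\Gamma,\qquad\chi_I|\lambda|+\chi_{A_a}\lambda^++\chi_{A_b}\lambda^-\le\Gamma.\tag{3.2}
$$

On $A\cap Z$, the first inequality follows from $|e|\le t+e^2/t$ and $\sigma(\tilde u)\le t$. On $A\setminus Z$ there are two cases. Either $|\lambda|>2t$ and $\sigma(u_{\alpha^*})=0$, or $\sigma(u_{\alpha^*})>2t$ and hence $|e|>t$. In both cases $\sigma(\tilde u)\le|e|\le\Gamma$. The second inequality holds because $|e|>t$ wherever its left-hand side is nonzero. So both left-hand sides in (3.2) have $L^1$-norm at most $CE$.

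By (2.1), (2.5) and Lemma 3.1,

$$
\|G(He)\|\le\|G(H^\sharp e)\|+C\|(H-H^\sharp)e\|_1\le C\,(\|Ge\|+\|e\|^2+\|\lambda e\|_1)\le C\delta.
$$

In the same way $\|G(Be)\|\le C\delta$, and thus $\|Te\|\le C\delta$. From (2.3) we get

$$
\chi_Ir=\chi_I\lambda+He-\chi_AHe+\chi_ITe.
$$

Hence $\|G(\chi_Ir)\|\le CE$ by (2.1) and (3.2). For the integrals in (2.2), we use

$$
\frac{r^2}{t+|r|}\le|\lambda|+\frac{(He+Te)^2}t,\qquad r^\pm\le\lambda^\pm+C|e|+|Te|.
$$

By (3.2) and $\|He+Te\|^2\le C\delta$, each integral is at most $CE$. ∎

If $\delta$ and $\kappa$ are unknown, one can try $\delta=2^{-i}$ and $t=2^{-j}t_0$ for $0\le i,j\le\log_2(1/\varepsilon)$ and keep the result with the smallest residual. In particular, if $\min_KR\le1$, this gives $R(\hat\alpha)\le C(\min_KR+\varepsilon)^{1/2}$ with no complementarity assumption.

### 3.2 TRACKING PROBLEMS AND POLYNOMIAL TIME

To discuss running times, we need finitely described data. A *grid function* is a piecewise polynomial on a uniform grid of cubes, with rational coefficients and degree at most six in each variable. It is stored cell by cell and may be discontinuous. A *tracking instance* is given by

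$$
\Omega=(-1,1)^d,\qquad u_a=-1,\qquad u_b=1,\qquad\phi_i(x,y,u)=\tfrac12(y-z_i(x))^2,
$$

where $z_1,\dots,z_n$ and $y_d$ are grid functions. From now on, $d\le3$ and the rational numbers $\alpha_0>0$, $\kappa\ge0$ are fixed.

**Definition 3.3.** An exponent $\theta>0$ is *attainable* if, for all $M,\Lambda>0$, there are a constant $C$ and an algorithm with the following properties.

1. It receives a tracking instance with $\|z_i\|\le M$ and a rational $\delta\in(0,1]$, and it runs in time polynomial in the input length and $1/\delta$.
2. If some $\alpha^*\in K$ satisfies (1.1) and (1.2), it returns a rational $\hat\alpha\in K$ with $R(\hat\alpha)\le Cn^C\delta^\theta$.

Allowing the factor $n^C$ strengthens the lower bound. Our algorithms do not need it.

For a tracking instance, define the affine map $v_\alpha:=G(\sum_i\alpha_iz_i-y_d)/\alpha_0$. Then

$$
q_\alpha=v_\alpha+G(y_d-y_\alpha)/\alpha_0,\qquad\lambda_\alpha=\alpha_0(q_\alpha-u_\alpha).\tag{3.3}
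$$

So, up to a constant factor in $\Lambda$, condition (1.2) is equivalent to

$$
\operatorname{meas}\big\{\,\big||q_{\alpha^*}|-1\big|\le t\big\}\le\Lambda t^\kappa\qquad\forall t>0.\tag{3.4}
$$

**Lemma 3.4.** For tracking instances, $R(\alpha)\le\|G\Pi v_\alpha-y_d\|\le C\,R(\alpha)$ for all $\alpha\in K$. The constant depends only on $d$ and $\alpha_0$.

*Proof.* Up to a term independent of $u$, we have $F_\alpha(u)=\frac12\|Gu-y_d\|^2+\frac{\alpha_0}2\|u-v_\alpha\|^2$. The control $u_\alpha$ minimizes the sum over $U_{\rm ad}$, and $\Pi v_\alpha$ minimizes the second term. This gives the first inequality. The second follows from $\|\Pi v_\alpha-u_\alpha\|\le\|v_\alpha-q_\alpha\|$ and (3.3). ∎

**Theorem 3.5.** The exponent $\theta^*(d,\kappa)$ from (1.3) is attainable, without the factor $n^C$.

*Proof.* We first check that the method of Section 3.1 runs in polynomial time. Truncating the sine series of $Gv$ at frequency $k$ causes a uniform error of at most $Ck^{d/2-2}\|v\|$. Hence, for a grid function $v$, a rational step function within $\varepsilon$ of $Gv$ in $L^\infty(\Omega)$ can be computed in time polynomial in the length of $v$, $\|v\|$ and $1/\varepsilon$.

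Averaging $u\in U_{\rm ad}$ over a grid of width $h$ preserves admissibility, does not increase $\|u\|$, and changes $Gu$ by $O(h)$ in $L^2(\Omega)$. Since (1.1) implies $\|y_d\|\le C$, the first step can be restricted to step functions of width $c\delta^2$.

In both steps, we replace the finitely many Poisson solutions by step functions of inverse polynomial accuracy. This leaves explicit convex Lipschitz functions on a cube or a simplex of polynomial dimension. The ellipsoid method minimizes them to the required accuracy in polynomial time, see Grötschel, Lovász, Schrijver, 1988. By Theorem 3.2, the exponent $(1+\kappa)/(2+\kappa)$ is attainable.

We turn to the cases with $\theta^*=1$. For a pattern $s:\Omega\to\{-1,0,1\}$, let $N_s(x)$ be $(-\infty,-1]$, $[-1,1]$ or $[1,\infty)$ if $s(x)$ is $-1$, $0$ or $1$, respectively. Let $\Pi_sv$ equal $v$ on $\{s=0\}$ and $s$ elsewhere. Then $|\Pi v-\Pi_sv|\le\operatorname{dist}(v,N_s)$. The function

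$$
\Phi_s(\alpha):=\|G\Pi_sv_\alpha-y_d\|+\int_\Omega\operatorname{dist}(v_\alpha,N_s)\,dx
$$

is convex, and $R\le C\Phi_s$ by (2.1) and Lemma 3.4.

Write $q:=q_{\alpha^*}$. If $q\in N_s$ outside a set of measure $C\delta$, then (3.3) and Lemma 3.4 give $\Phi_s(\alpha^*)\le C\delta$. It therefore suffices to list polynomially many patterns, one of which has this property. We then minimize each $\Phi_s$ and keep the smallest value.

Let $\kappa>1$. On almost every line parallel to the first axis, $q$ is an $H^2$-function with zero boundary values, and so it is Lipschitz. Suppose that $\{|q|\ge1\}$ has positive measure. Then $|q|$ reaches the value one on a set of lines of positive measure with a common Lipschitz constant. The left-hand side of (3.4) is then bounded below by a positive multiple of $t$ for small $t$, a contradiction. Thus the pattern $s=0$ suffices.

Let $d=1$ and $\kappa\ge2/3$. After enlarging $\Lambda$, (3.4) holds with exponent $2/3$. Suppose $q=-1$ at both ends of an interval $S$ of length $l$, and put $E:=\|q''\|_{L^2(S)}$. Rolle's theorem gives $|q+1|\le l^{3/2}E$ on $S$. Hence $l\le\Lambda lE^{2/3}$, that is, $E^2\ge\Lambda^{-3}$. Since $\|q''\|\le C$, the function $q$ takes the value $-1$ at most $C$ times, and the same holds for the value $1$. So we can list all patterns with at most $C$ jumps on a grid of width comparable to $\delta$. ∎

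## 4 OPTIMALITY OF THE EXPONENT

In Sections 4.1 and 4.2 we consider the first case of (1.3). Equivalently,

$$
0\le\kappa\le1,\qquad\gamma:=1+\frac\kappa2-\frac{2\kappa}d>0.
$$

The constants in the construction depend only on $d$, $\kappa$ and $\alpha_0$.

The idea is to let $v_\alpha$ oscillate rapidly near the lower bound, with an amplitude $\ell(\alpha)$ that is affine in $\alpha$. The projection $\Pi$ turns the oscillation into a local mean depending only on $|\ell(\alpha)|$. This mean is visible in the state, whereas $G$ damps the information on the sign of $\ell(\alpha)$ below the noise level. Recovering the signs is NP-hard.

### 4.1 CONSTRUCTION OF HARD INSTANCES

Take a Boolean circuit of NAND gates with $N$ nodes, counting inputs and gates. Deciding whether such a circuit is satisfiable is NP-complete. Put $n:=N+1$ and $\xi_i:=N\alpha_i$ for $i\le N$. We define affine functions $\ell_1,\dots,\ell_J$ on $K$ as follows:

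- $\ell_i=2\xi_i-1$ for each node $i\le N$;
- $2(\xi_i+\xi_{i'}+2\xi_k)-5$ for each gate $k$ with inputs $i,i'$;
- $4\xi_o-3$ for the output node $o$.

By repeating functions, we make $J\le4n$ a power of two. We have $|\ell_j|\le5n$ on $K$. Set

$$
\eta(\alpha):=\max_j\big||\ell_j(\alpha)|-1\big|.
$$

**Lemma 4.1.** Every satisfying assignment yields $\alpha^*\in K$ with $\eta(\alpha^*)=0$. If $\eta(\alpha)\le1/6$, rounding $\xi$ to the nearest integers gives the node values of a satisfying assignment.

*Proof.* Each $\xi\in\{0,1\}^N$ corresponds to a point of $K$. At such a point, a gate function equals $\pm1$ exactly if the gate is evaluated correctly, and the output function equals $\pm1$ exactly if $\xi_o=1$. If $\eta(\alpha)\le1/6$, each $\xi_i$ is within $1/12$ of $\{0,1\}$. Rounding then changes each $\ell_j$ by at most $8/12$. The new value is an integer within $5/6$ of $\pm1$, so it equals $\pm1$. ∎

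The instance depends on a parameter $\tau=2^{-k_2}$. Throughout, we assume $\tau\le n^{-C_0}$ with a sufficiently large constant $C_0$.

*The background.* We first build a function that lies at height $\tau$ above the lower bound on $J$ small cubes. Fix a $C^2$ tensor-product quintic spline $\zeta:\mathbb R^d\to[0,1]$ with rational coefficients and knots $\pm\frac12,\pm1$, equal to one on $[-\frac12,\frac12]^d$ and to zero outside $\Omega$. Put $\rho_k:=2^{-\lfloor\kappa k/d\rfloor}$, and let $k_1$ be the least integer with $2^{\gamma k_1}\ge J^2$. Then $2^{k_1}\le n^C$ and $k_1<k_2$.

Divide $[-\rho_{k_1}/2,\rho_{k_1}/2]^d$ into cubes of side $\rho_{k_1}/J$, and let $a_1,\dots,a_J$ be the centres of $J$ of them. Define

$$
\zeta_{j,k}(x):=\zeta\Big(\frac{2J(x-a_j)}{\rho_k}\Big),\qquad\zeta_k:=\begin{cases}\zeta(\cdot/\rho_k)&k\le k_1,\\\sum_j\zeta_{j,k}&k>k_1,\end{cases}\qquad b:=-\sum_{k=1}^{k_2}2^{-k}\zeta_k.
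$$

Let $Q_j$ be the cube with centre $a_j$ and side $\rho_{k_2}/(2J)$, and let $Q:=\bigcup_jQ_j$.

Each $\zeta_k$ belongs to $V$, takes values in $[0,1]$ and equals one on $Q$. Thus $\tau-1\le b\le0$, and $b=\tau-1$ on $Q$. By scaling, $2^{-k}\|\Delta\zeta_k\|$ is at most $C2^{-\gamma k}$ for $k\le k_1$ and at most $CJ^22^{-\gamma k}$ for $k>k_1$. The support of $\zeta_k$ has measure at most $C2^{-\kappa k}$, and $b+1\ge2^{-k}$ outside it. It follows that

$$
\|\Delta b\|\le C,\qquad\operatorname{meas}\{b+1\le t\}\le Ct^\kappa\quad\forall t>0.\tag{4.1}
$$

In particular, $\operatorname{meas}Q\le C\tau^\kappa$. On the other hand, $\operatorname{meas}Q_j\ge n^{-C}\tau^\kappa$.

The function $\zeta_{j,k_1}$ equals one on $Q_j$ and zero on the other cubes. So every $f\in L^2(\Omega)$ supported in $Q$ satisfies

$$
\Big|\int_{Q_j}f\,dx\Big|=|(Gf,\Delta\zeta_{j,k_1})|\le n^C\|Gf\|.\tag{4.2}
$$

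*The oscillation.* Let $\beta(x):=\prod_{i=1}^d((1-x_i^2)^+)^3$. Writing $x=(x_1,x')$, put

$$
w(x):=\beta(x_1-3,x')-\beta(x_1-1,x')-\beta(x_1+1,x')+\beta(x_1+3,x').
$$

The function $w$ is even, of class $C^2$ and supported in $[-4,4]^d$, and it has mean zero. Its gradient does not vanish where $0<|w|<1$. For $\ell\in\mathbb R$, the mean of $(1+2\ell w)^+$ over $[-4,4]^d$ is $1+\mu(|\ell|)$, where

$$
\mu(s):=2\cdot8^{-d}\int_{\mathbb R^d}(2s\beta-1)^+\,dx.
$$

Since $\mu$ is convex with $\mu(0)=0<\mu(1)$, we have

$$
|\mu(s)-\mu(1)|\ge\mu(1)\,|s-1|\qquad\forall s\ge0.\tag{4.3}
$$

Let $h$ be the power of two with

$$
n\tau^{1+\kappa/2}\le h^2<4n\tau^{1+\kappa/2}.\tag{4.4}
$$

Then $h/\rho_{k_2}\le2\sqrt n\,\tau^{\gamma/2}$. Because $\gamma>0$, each $Q_j$ splits into *cells* of side $8h$. Define $w_j(x):=w((x-a)/h)$ on the cell of $Q_j$ with centre $a$, and $w_j:=0$ outside $Q_j$.

*The instance.* Set

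$$
v_\alpha:=b+2\tau\sum_{j=1}^J\ell_j(\alpha)\,w_j,\qquad v^\circ:=b+2\tau\sum_{j=1}^Jw_j.
$$

Choose a rational step function $y_d$ with $\|y_d-G\Pi v^\circ\|_\infty\le\tau^3$. Let $v_i$ be the value of $v_\alpha$ at the $i$-th vertex of $K$, and put

$$
z_i:=y_d-\alpha_0\Delta v_i.
$$

Then $v_\alpha$ is the function from (3.3). By (4.1) and (4.4),

$$
\|z_i\|\le C+Cn\tau h^{-2}(\operatorname{meas}Q)^{1/2}\le M
$$

for a constant $M$ independent of the circuit and of $\tau$.

The instance can be computed in time polynomial in $n$ and $1/\tau$. Indeed, the $v_i$ are grid functions of width $h$. To obtain $y_d$, approximate the Lipschitz function $\Pi v^\circ$ by a step function and solve the Poisson equation as in the proof of Theorem 3.5.

### 4.2 PROPERTIES OF THE INSTANCES

Since $v_\alpha\le10n\tau\le1/4$, the upper bound plays no role in $\Pi v_\alpha$. Outside $Q$ we have $\Pi v_\alpha=b$. On a cell of $Q_j$, in the coordinates $(x-a)/h$,

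$$
\Pi v_\alpha=-1+\tau\,(1+2\ell_j(\alpha)w)^+.\tag{4.5}
$$

**Lemma 4.2.** For all $\alpha\in K$,

$$
\eta(\alpha)\le n^C\tau^{-1-\kappa}\,(R(\alpha)+\tau^3).\tag{4.6}
$$

If $\eta(\alpha^*)=0$, then $R(\alpha^*)\le C_1n\tau^{2+\kappa}$ and $\alpha^*$ satisfies (1.2). The constants $C_1$ and $\Lambda$ are independent of the circuit and of $\tau$.

*Proof.* The function $f:=\Pi v_\alpha-\Pi v^\circ$ is supported in $Q$, and $\|Gf\|\le C(R(\alpha)+\tau^3)$ by Lemma 3.4. By (4.5),

$$
\int_{Q_j}f\,dx=\tau\operatorname{meas}(Q_j)\,\big(\mu(|\ell_j(\alpha)|)-\mu(1)\big).
$$

Together with (4.2) and (4.3), this proves (4.6).

Now let $\alpha=\alpha^*$ with $\eta(\alpha^*)=0$. On each cell, $f$ has mean zero and is even about the centre. It is therefore orthogonal to affine functions. Approximating $G\psi$ by an affine function on each cell gives

$$
(Gf,\psi)=(f,G\psi)\le Ch^2\|f\|\,\|\psi\|\qquad\forall\psi\in L^2(\Omega).
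$$

As $\|f\|\le C\tau^{1+\kappa/2}$, Lemma 3.4 and (4.4) yield $R(\alpha^*)\le C_1n\tau^{2+\kappa}$.

It remains to verify (3.4). We have $q:=q_{\alpha^*}=v_{\alpha^*}+\pi$ with

$$
\pi:=G(y_d-y_{\alpha^*})/\alpha_0,\qquad\|\pi\|_\infty\le CR(\alpha^*)\le\tau/8.\tag{4.7}
$$

Consequently $\|u_{\alpha^*}-\Pi v^\circ\|_\infty\le5\tau$, and hence $\|\Delta\pi\|_\infty\le C\tau$. Interior elliptic estimates give $|\nabla\pi|\le C\tau$ on $[-\frac12,\frac12]^d\supset Q$, see Gilbarg, Trudinger, 2001, Chapter 9. Since $q\le1/2$, we only need to bound the measure of $S_t:=\{|q+1|\le t\}$.

If $t\ge\tau/8$, then $|q-b|\le3\tau$ implies $S_t\subset\{b+1\le25t\}$, and (4.1) applies.

If $t<\tau/8$, then $S_t\subset Q$. In the coordinates of a cell,

$$
(q+1)/\tau=1\pm2w+\tilde\pi,\qquad|\tilde\pi|\le1/8,\qquad|\nabla\tilde\pi|\le Ch.
$$

So $S_t$ lies in the fixed compact set $\{|1\pm2w|\le1/4\}$, on which $\nabla w\ne0$. Cover this set by finitely many cubes inside the cell, on each of which one partial derivative of $w$ is bounded away from zero. Since $h$ is small, the same is true for $1\pm2w+\tilde\pi$. By Fubini's theorem, $S_t$ occupies a fraction of at most $Ct/\tau$ of each cell. As $\kappa\le1$, we obtain $\operatorname{meas}S_t\le C\tau^{\kappa-1}t\le Ct^\kappa$. ∎

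For the recovery of the weights, we also need a stability estimate. We write $|\cdot|$ for the $\ell^1$-norm on $\mathbb R^n$.

**Lemma 4.3.** Suppose that the circuit has exactly one satisfying assignment, with associated weights $\alpha^*$. Then

$$
|\alpha-\alpha^*|\le n^C\tau^{-1-\kappa}\|y_\alpha-y_{\alpha^*}\|\qquad\forall\alpha\in K.
$$

*Proof.* If $\eta(\alpha)>1/6$, Lemma 4.2 gives $\|y_\alpha-y_{\alpha^*}\|\ge R(\alpha)-R(\alpha^*)\ge n^{-C}\tau^{1+\kappa}$. This suffices, because $|\alpha-\alpha^*|\le2$.

Otherwise, Lemma 4.1 and uniqueness imply $|\ell_j(\alpha)-\ell_j(\alpha^*)|\le1/6$ for $j\le N$. With $\pi$ from (4.7), the function $f:=\Pi(v_\alpha+\pi)-u_{\alpha^*}$ is supported in $Q$. Since $q_\alpha=v_\alpha+\pi+G(y_{\alpha^*}-y_\alpha)/\alpha_0$, we have $\|Gf\|\le C\|y_\alpha-y_{\alpha^*}\|$.

On a cell, the means of $(1+2\ell w+\tilde\pi)^+$ and $(1+2\ell w+\tilde\pi)^-$ differ by a number independent of $\ell$. For $\ell\in[5/6,7/6]$, the second function is pointwise nondecreasing in $\ell$, with slope at least $3/2$ on $\{w\le-3/4\}$. The interval $[-7/6,-5/6]$ is treated by replacing $w$ with $-w$. Hence

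$$
\Big|\int_{Q_j}f\,dx\Big|\ge c\,\tau\operatorname{meas}(Q_j)\,|\ell_j(\alpha)-\ell_j(\alpha^*)|,\qquad j\le N.
$$

The claim follows from (4.2), since $\ell_j(\alpha)-\ell_j(\alpha^*)=2N(\alpha_j-\alpha_j^*)$ and the weights sum to one. ∎

### 4.3 THE OPTIMAL EXPONENT

We can now prove the main result.

**Theorem 4.4.** Let $d\le3$, and let $\alpha_0>0$ and $\kappa\ge0$ be rational. The exponent $\theta^*=\theta^*(d,\kappa)$ from (1.3) is attainable in the sense of Definition 3.3. If $\mathrm P\ne\mathrm{NP}$, no larger exponent is attainable.

*Proof.* The first assertion is Theorem 3.5. No exponent above one is attainable, as the instance $n=1$, $z_1=0$, $y_d\equiv\delta/3$ shows.

Let $\theta^*=(1+\kappa)/(2+\kappa)$, and suppose that some $\theta>\theta^*$ is attainable. Take the corresponding algorithm for the constants $M$ and $\Lambda$ of Sections 4.1 and 4.2. Given a circuit, build the instance with $k_2=C_2\lceil\log_2n\rceil$, where the integer $C_2\ge C_0$ is fixed below. Run the algorithm with a rational $\delta$ between $C_1n\tau^{2+\kappa}$ and twice this number. The total time is polynomial in $n$.

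If the circuit is satisfiable, then (1.1) and (1.2) hold by Lemmas 4.1 and 4.2. By (4.6), the output satisfies

$$
\eta(\hat\alpha)\le n^C\big(\tau^{(2+\kappa)(\theta-\theta^*)}+\tau\big),
$$

with $C$ independent of $C_2$. For large $C_2$ this is at most $1/6$, so rounding yields a satisfying assignment. Checking the rounded output therefore decides satisfiability in polynomial time. ∎

The same instances give two further conclusions. We call $\alpha^*$ *$L$-stable* if $|\alpha-\alpha^*|\le L\|y_\alpha-y_{\alpha^*}\|$ for all $\alpha\in K$. Under (1.1) and (1.2), every global solution of (IOP) then lies within $2L\delta$ of $\alpha^*$, and the output of Theorem 3.5 lies within $CL\delta^{\theta^*}$.

**Corollary 4.5.** In the setting of Theorem 4.4, let $\theta^*<1$ and $\theta>\theta^*$. There are $M,\Lambda$ for which the following statements hold.

1. Under the exponential time hypothesis, no algorithm achieves the guarantee of Definition 3.3, even if its running time may contain an additional factor $2^{o(n)}$.
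2. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with the running time of Definition 3.3 guarantees $|\hat\alpha-\alpha^*|\le Cn^CL\delta^\theta$ whenever $\alpha^*$ is $L$-stable and satisfies (1.1) and (1.2).

*Proof.* Under the exponential time hypothesis, 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$, see Impagliazzo, Paturi, Zane, 2001. Such a formula is computed by a circuit with $n=O(m)$. So the preceding reduction proves the first assertion.

For the second, apply the reduction to a circuit with exactly one satisfying assignment. By Lemma 4.3, we can take $L=n^C\tau^{-1-\kappa}$. The guarantee then gives $|\hat\alpha-\alpha^*|\le n^C\tau^{(2+\kappa)(\theta-\theta^*)}<1/(2N)$ for large $C_2$, and rounding finds the assignment. We could thus distinguish circuits with exactly one satisfying assignment from unsatisfiable ones in polynomial time. This implies $\mathrm{NP}=\mathrm{RP}$ by Valiant, Vazirani, 1986. ∎

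**Remark 4.6.** Without bounds on the $x$-derivatives of $D_u\phi_i$, no positive exponent can be guaranteed in polynomial time for $\kappa=0$, unless $\mathrm P=\mathrm{NP}$. To see this, use the construction with $\tau$ of order $n^{-C_0}$, but let $h$ be any power of two below the value in (4.4). Take $\phi_i(x,y,u):=-\alpha_0v_i(x)u$, and choose $y_d$ within $h^2$ of $G\Pi v^\circ$. These integrands satisfy Harder, Wachsmuth, 2018, Assumption 2.1 with uniform constants, and $u_\alpha=\Pi v_\alpha$.

The proof of Lemma 4.2 gives $\eta(\alpha)\le n^C(R(\alpha)+h^2)$, and $R(\alpha^*)\le Ch^2$ if $\eta(\alpha^*)=0$. With $h$ a sufficiently high power of $1/n$, a residual $Cn^C\delta^\theta$ with any $\theta>0$ would decide satisfiability.

Two questions remain open. The lower bound uses targets that are bounded in $L^2(\Omega)$, and the optimal exponent may be larger under bounds in stronger norms. Moreover, the linear rate in the second case of (1.3) has been proved only for tracking instances, and we do not know whether it holds under Assumption 2.1.

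## REFERENCES

- Aswani, A.; Shen, Z.-J. M.; Siddiq, A. (2018). "Inverse optimization with noisy data". *Operations Research* 66.3, pp. 870–892.
- Audibert, J.-Y.; Tsybakov, A. B. (2007). "Fast learning rates for plug-in classifiers". *The Annals of Statistics* 35.2, pp. 608–633.
- Dempe, S.; Harder, F.; Mehlitz, P.; Wachsmuth, G. (2019). "Solving inverse optimal control problems via value functions to global optimality". *Journal of Global Optimization* 74, pp. 297–325.
- Fickus, M.; Mixon, D. G.; Nelson, A. A.; Wang, Y. (2014). "Phase retrieval from very few measurements". *Linear Algebra and its Applications* 449, pp. 475–499.
- Friedemann, M.; Harder, F.; Wachsmuth, G. (2023). "Finding global solutions of some inverse optimal control problems using penalization and semismooth Newton methods". *Journal of Global Optimization* 86, pp. 1025–1061.
- Gilbarg, D.; Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer.
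- Grisvard, P. (1985). *Elliptic Problems in Nonsmooth Domains*. Boston: Pitman.
- Grötschel, M.; Lovász, L.; Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.
- Harder, F.; Wachsmuth, G. (2018). *Optimality conditions for a class of inverse optimal control problems with partial differential equations*. Preprint SPP1962-048.
- Harder, F.; Wachsmuth, G. (2021). *M-stationarity for a class of MPCCs in Lebesgue spaces*. arXiv: 2110.11693.
- Impagliazzo, R.; Paturi, R.; Zane, F. (2001). "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences* 63.4, pp. 512–530.
- Keshavarz, A.; Wang, Y.; Boyd, S. (2011). "Imputing a convex objective function". *IEEE International Symposium on Intelligent Control*, pp. 613–619.
- Manurangsi, P.; Reichman, D. (2018). *The computational complexity of training ReLU(s)*. arXiv: 1810.04207.
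- Mefo Kue, F.; Mehlitz, P.; Raasch, T. (2026). *A penalty-type method for relaxed inverse optimal control problems*. arXiv: 2608.12769.
- Mohajerin Esfahani, P.; Shafieezadeh-Abadeh, S.; Hanasusanto, G. A.; Kuhn, D. (2018). "Data-driven inverse optimization with imperfect information". *Mathematical Programming* 167, pp. 191–234.
- Neubauer, A. (1988). "Tikhonov-regularization of ill-posed linear operator equations on closed convex sets". *Journal of Approximation Theory* 53, pp. 304–320.
- Valiant, L. G.; Vazirani, V. V. (1986). "NP is as easy as detecting unique solutions". *Theoretical Computer Science* 47, pp. 85–93.
- Wachsmuth, G.; Wachsmuth, D. (2011). "Convergence and regularization results for optimal control problems with sparsity functional". *ESAIM: Control, Optimisation and Calculus of Variations* 17.3, pp. 858–886.
- Wang, S. (2026). *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*. arXiv: 2601.09007.
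- Yu, J.; Wang, L. S. (2026). *Inverse optimal control with convex features and box constraints*. arXiv: 2610.00033.
- Zhang, Y.; Wainwright, M. J.; Jordan, M. I. (2014). *Lower bounds on the performance of polynomial-time algorithms for sparse linear regression*. arXiv: 1402.1918.
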